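# No regret with delayed and noisy information: an exact criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A decision maker learns about past states through signals that are late, noisy, and possibly affected by his own actions. Lagziel and Lehrer showed that he can avoid regret if, by time $n+o(n)$, he identifies $n$ past states with error probability at most $n^{-\alpha}$, where $\alpha>1$. We give a much weaker condition under which he can avoid even internal regret. When each stage generates its own stream of signals, the condition is also necessary, and it is equivalent to an explicit series test. If the test fails, one strategy of nature forces regret on every decision maker with probability one. For history-dependent signals we find the exact tolerance of the original theorem: a non-increasing error probability $\delta_n$ may replace $n^{-\alpha}$ if and only if $\sum_n\delta_n/n<\infty$.

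Journal of Economic Literature classification numbers: C72, C73, D81, D83

Keywords: Regret-free, delayed information, partial monitoring, Hellinger distance.

## 1 Introduction

### 1.1 Regret and information

Consider a firm that sets a policy every day and hears about that day's demand only through later reports. Some reports take years to arrive, some are wrong, and their content may depend on the policy chosen. The firm would like to do, in the long run, as well as the best fixed policy in hindsight. How much must the reports tell it?

Hannan [10] proved that this goal is attainable when each state is observed at once. Lagziel and Lehrer [15, Theorem 1] allowed delay and noise (see also [16]). They require that the decision maker (DM) recover all but a vanishing fraction of the past states, with a summable probability of error. They also show, by an example, that linear delay can destroy every regret-free strategy.

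Their condition is far from necessary. A DM can be regret-free although he never learns any individual late state much better than by tossing a coin. This paper determines what he does need to know.

### 1.2 Main results

Theorem 1 has two parts. The first applies to every information structure. It states that the DM can avoid internal regret whenever he can estimate the average payoff differences between his relevant actions, with a margin of error that he knows and that tends to zero. This contains the theorem of [15].

The second part is a characterization. Suppose that every stage generates its own stream of signals. The law of the stream may depend in any way on the date, the action, and the state. Let $V_n(\varepsilon)$ be the least amount of information, measured by squared Hellinger distance, that at time $n$ separates two behaviors of nature whose average payoff differences are $\varepsilon$ apart. Then a regret-free strategy exists if and only if
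$$\sum_{n}\frac1n\,e^{-V_n(\varepsilon)}<\infty\qquad\text{for every }\varepsilon>0 .$$
We assume no stationarity or regularity of the signals, and no non-degeneracy of the payoffs.

Three further results concern signals that depend on the whole history. Theorem 2 gives the exact error probability that the theorem of [15] can tolerate. For instance, $(\log n)^{-2}$ is enough and $(\log n)^{-1}$ is not. Theorem 3 characterizes the action-independent structures under which internal regret can be avoided uniformly in all decision problems. Proposition 4 shows that no test of the above kind can cover all history-dependent delays.

All these results concern the existence of regret-free strategies. We do not seek optimal rates.

### 1.3 No-regret, delay and partial monitoring

Finite-horizon regret bounds under delay were obtained by Weinberger and Ordentlich [22], Joulani, György and Szepesvári [12], Quanrud and Khashabi [19], Zimmert and Seldin [24], and Ryabchenko, Attias and Roy [21]. Gatmiry and Schneider [9] determined the optimal regret with two actions, up to a constant, for every known delay pattern. In these models a report is accurate once it arrives.

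Resler and Mansour [20] treated noise without delay. Bar-On and Mansour [1] allowed reports to be revised over time, and bounded the expected external regret against an oblivious opponent in terms of the errors in the cumulative losses. Theirs is the closest precedent for the first part of Theorem 1.

The closest precedent for the second part is the theory of partial monitoring with a *fixed* signal matrix and *no delay*. There, regret can be avoided exactly when the game is globally observable; see Piccolboni and Schindelhauer [17], Cesa-Bianchi, Lugosi and Stoltz [6], and Bartók et al. [2]. Our test reduces to that condition in that case (Remark 2). It is also known that very few well-chosen observations can suffice for almost sure no-regret [5]. To our knowledge, no necessary and sufficient condition was available when delay, noise and action-dependence are all present and vary over time.

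Several of our tools are borrowed. The strategy is a block version of the procedure of Hart and Mas-Colell [11], which rests on Blackwell's approachability [3]; see also Foster and Vohra [8]. Playing in blocks of vanishing relative length is the device of [15]. The quantity $V_n$ is a Hellinger modulus in the sense of Donoho and Liu [7]. The passage from such a modulus to an estimator by duality follows Juditsky and Nemirovski [13] and Polyanskiy and Wu [18], and the truncation of the estimator follows Catoni [4]. The lower bound uses Le Cam's two-point method at a tie between two actions, as is customary in partial monitoring [2]. Hellinger separation was used for noisy online classification by Wu, Grama and Szpankowski [23].

### 1.4 Structure of the paper

Section 2 contains the model and the main statements. Section 3 turns estimates into a strategy. Section 4 constructs the estimates, proves the converse, and completes the proof of Theorem 1. Section 5 deals with history-dependent information, and Section 6 applies the test to long random delays and to fading signals. Two lemmas are proved in the Appendix.

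## 2 Regret-free strategies

### 2.1 The model

A decision problem consists of a finite set of actions $I$, a finite set of states $J$, and a payoff function $U:I\times J\to[0,1]$.

At stage $n$ the DM draws an action $i_n$ from a mixed action $p_n$. Simultaneously, nature chooses a *move* $\omega_n$ from a finite set $\Omega_n$. The move determines the state $j_n$, and every state is available at every stage. One may take $\Omega_n=J$; a larger set lets nature also choose, for example, the delay or the noise level of a report. Functions of the state are regarded as functions of the move, and are extended linearly to distributions.

At the end of stage $n$ the DM receives a *message* $s_n$ from a finite set. Its law may depend on all the actions and moves so far and on all earlier messages. The collection of these laws is the *information structure*, and it is known to the DM. The model of [15], with delay function $\phi$ and signaling function $\psi$, is the case in which $s_n$ lists the signals $\psi(h_t)$ of the past histories $h_t$ with $\phi(h_t)=n$.

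The DM's *record* at time $n$ is $(p_t,i_t,s_t)_{t\le n}$. A quantity indexed by $n$ is *observable* if it is a fixed measurable function of this record. A strategy $\sigma$ of the DM assigns $p_{n+1}$ to each record. A strategy $\tau$ of nature may depend on all past actions, moves and messages.

**Definition 1.** *The information structure is* separable *if it has the following form. After stage $t$, a stream $X_t=(X_{t,t},X_{t,t+1},\dots)$ of finite-valued signals is drawn from a law $K_t(\cdot\mid i_t,\omega_t)$, independently of the past given $(i_t,\omega_t)$. The message at time $n$ is $s_n=(X_{1,n},\dots,X_{n,n})$.*

The entries of a stream may be blank and may be correlated with one another. Thus delays may be random, infinite, or dependent on the action and the state, and reports may be repeated or corrected. The noisy-bit model of [15, Section 4.2] is separable whenever its delay depends only on the date.

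### 2.2 Internal and external regret

The external and internal regrets at time $n$ are
$$ER_n=\max_{b\in I}\frac1n\sum_{t\le n}\big(U(b,j_t)-U(i_t,j_t)\big),\qquad IR_n=\max_{a,b\in I}\frac1n\sum_{t\le n}\mathbb I_{i_t=a}\big(U(b,j_t)-U(a,j_t)\big).$$

**Definition 2.** *A strategy is* regret-free *if $\limsup_n ER_n\le0$ almost surely against every $\tau$. It is* internal-regret-free *if $IR_n\to0$ almost surely against every $\tau$.*

Since $ER_n\le|I|\,IR_n$, the second property implies the first.

Fix a set $A\subseteq I$ that contains a best reply to every $q\in\Delta(J)$ and is minimal with this property. If $|A|=1$, constant play is internal-regret-free under any information structure. We therefore assume $|A|\ge2$. Fix $a_0\in A$ and put
$$g(j)=\big(U(a,j)-U(a_0,j)\big)_{a\in A}\in[-1,1]^A,\qquad \bar g_n=\frac1n\sum_{t\le n}g(j_t).$$
We write $\|\cdot\|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. The minimality of $A$ implies that $g$ is not constant, so $\varepsilon^*:=\max_{j,j'}\|g(j)-g(j')\|\in(0,2]$.

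### 2.3 The main result

**Definition 3.** *The information structure is* weakly informative *if there are observable estimates $\hat g_n\in[-1,1]^A$ and observable margins $r_n\in[0,1]$, with $r_0=1$, that have the following property. For every $\tau$, and every $\sigma$ such that $p_{n+1}(i)\ge r_n/|I|$ for all $n$ and $i$, almost surely*
$$r_n\to0\qquad\text{and}\qquad\|\hat g_n-\bar g_n\|\le r_n\ \text{ for all large }n.$$

For distributions $P,Q$ on a finite set, the squared Hellinger distance is
$$H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}=\tfrac12\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2 .$$
It takes values in $[0,1]$ and is jointly convex.

In a separable structure, let $K_{t,n}(\cdot\mid i,\mu)$ be the law of $X_t^n=(X_{t,t},\dots,X_{t,n})$ when $i_t=i$ and $\omega_t$ has law $\mu$. Define
$$H_{t,n}(\mu,\nu)=\frac1{|I|}\sum_{i\in I}H^2\big(K_{t,n}(\cdot\mid i,\mu),K_{t,n}(\cdot\mid i,\nu)\big),$$
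$$V_n(\varepsilon)=\min\Big\{\sum_{t\le n}H_{t,n}(\mu_t,\nu_t)\ :\ \mu_t,\nu_t\in\Delta(\Omega_t),\ \ \Big\|\sum_{t\le n}\big(g(\mu_t)-g(\nu_t)\big)\Big\|\ge\varepsilon n\Big\}.$$
The minimum is attained for $\varepsilon\le\varepsilon^*$. For $\varepsilon>\varepsilon^*$ the constraint cannot be met, and $V_n(\varepsilon)=\infty$. Replacing each $\mu_t$ by $\kappa\mu_t+(1-\kappa)\nu_t$ and using convexity gives
$$V_n(\kappa\varepsilon)\le\kappa V_n(\varepsilon)\qquad\text{for }0<\kappa\le1.\tag{1}$$

**Theorem 1.** (Main Theorem)

(i) *If the information structure is weakly informative, then the DM has an internal-regret-free strategy.*

(ii) *For a separable structure, the following are equivalent:*

- (a) *the DM has a regret-free strategy;*
- (b) *the DM has an internal-regret-free strategy;*
- (c) *the structure is weakly informative;*
- (d) $\sum_n e^{-V_n(\varepsilon)}/n<\infty$ *for every $\varepsilon>0$.*

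*If* (d) *fails, there are $c>0$ and a strategy of nature, ignoring all actions and messages, against which every strategy of the DM has $\limsup_nER_n\ge c$ almost surely.*

**Remark 1.** Part (i) contains Theorem 1 of [15]. The hypothesis there is used as follows: by time $n+o(n)$ the DM lists $n$ stages and their states, and errs with probability at most $n^{-\alpha}$. By the Borel–Cantelli Lemma, only finitely many lists are wrong. Let $m_n$ be the length of the longest list available at time $n$. Take $n\hat g_n$ to be the sum of $g$ over that list, and $r_n=1-m_n/n$. This verifies Definition 3, even if the $o(n)$ term depends on the play.

Definitions 3 and 4 of [15] express identification through posterior probabilities that must be large under every $\tau$. Read literally, they force every state sequence compatible with the DM's record to agree with the true one in $n-o(n)$ of the first $n$ stages. Otherwise, let $\tau$ put almost all its weight on the offending sequence. Definition 3 then holds with $\hat g_n$ computed from any compatible sequence and $r_n=\min\{1,2d_n/n\}$, where $d_n$ is the Hamming diameter of the set of compatible sequences.

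**Remark 2.** With a fixed signal matrix and no delay, $H_{t,n}$ is a single function $H$. By convexity, $V_n(\varepsilon)=n\min\{H(\mu,\nu):\|g(\mu)-g(\nu)\|\ge\varepsilon\}$. Condition (d) then says that indistinguishable mixed states have the same value of $g$. This is global observability.

The next result stays with the type of hypothesis used in [15]. Let $\delta=(\delta_n)$ be a non-increasing sequence in $[0,1]$. Call a structure *$\delta$-revealing* if there are deterministic times $T_n=n+o(n)$ such that, for all large $n$, the DM can list at time $T_n$ some $n$ past stages and their states, with error probability at most $\delta_n$ under every $(\sigma,\tau)$.

**Theorem 2.** *If $\sum_n\delta_n/n<\infty$, every $\delta$-revealing structure admits an internal-regret-free strategy. If $\sum_n\delta_n/n=\infty$, there is a decision problem with a $\delta$-revealing structure, within the model of* [15]*, that admits no regret-free strategy.*

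### 2.4 Rare errors might rule out regret-free strategies

The following example proves the second half of Theorem 2. Here and below we use Lévy's extension of the Borel–Cantelli Lemma: if $(\mathcal G_k)$ is a filtration, $E_k\in\mathcal G_k$, and $\sum_k\Pr(E_k\mid\mathcal G_{k-1})=\infty$ almost surely, then almost surely infinitely many $E_k$ occur.

**Example 1.** Consider matching pennies: $I=J=\{0,1\}$ and $U(i,j)=\mathbb I_{i=j}$. Let $B_k=\{8^k,\dots,8^{k+1}-1\}$. Say that the DM *loses* $B_k$ if the state is constant on $B_k\setminus\{8^k\}$ and he misses it in at least half of these stages. In that case, at $n=8^{k+1}-1$,
$$n\,ER_n\ge\frac{7\cdot8^k-1}{2}-8^k\ge\frac n4.\tag{2}$$

Suppose that $\sum_n\delta_n/n=\infty$. By monotonicity, $\sum_k\delta_{8^k}=\infty$. The message at time $8^k$ reveals all earlier states. It also reveals $j_{8^k}$, except that this entry is erased with probability $\delta_{8^{k+1}}$, independently of everything else. At every other $t\in B_k$ the message is $j_t+j_{8^k}\bmod 2$. At time $n$ the DM knows all $n$ states except with probability at most $\delta_n$, so the structure is $\delta$-revealing with $T_n=n$.

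Let nature toss a new fair coin for each $B_k$ and play its outcome throughout $B_k$. If the erasure occurs, the DM's actions in $B_k$ are independent of the coin. Hence, given the earlier play, he loses $B_k$ with probability at least $\delta_{8^{k+1}}/2$. By Lévy's lemma and (2), $\limsup_n ER_n\ge1/4$ almost surely. ■

## 3 Blackwell's geometric principle with estimated payoffs

Let $(\hat g_n,r_n)$ be any observable estimates and margins, with $r_0=1$. We define a strategy $\sigma^*$ that works in blocks. A block should be long relative to the estimation error, but short relative to the time elapsed.

Put $n_0=0$. Block $k$ starts at stage $n_{k-1}+1$ and ends at
$$n_k=\min\{n>n_{k-1}:\ n-n_{k-1}\ge n\sqrt{r_n}\}.$$
If there is no such $n$, the block never ends.

The DM keeps a matrix $R_k\in\mathbb R^{A\times A}$, starting from $R_0=0$. We write $R_k^+$ for its entrywise positive part. At the start of block $k$ he chooses $\pi_k\in\Delta(A)$ such that
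$$\sum_a\pi_k(a)R_{k-1}^+(a,b)=\pi_k(b)\sum_aR^+_{k-1}(b,a)\qquad\text{for all }b\in A.\tag{3}$$
Any invariant distribution of the finite Markov chain with transition rates $R_{k-1}^+$ will do. At stage $t$ of the block he plays
$$p_t=(1-r_{t-1})\pi_k+r_{t-1}\,\mathrm{Unif}(I).$$
When the block ends he sets
$$\Delta_k=n_k\hat g_{n_k}-n_{k-1}\hat g_{n_{k-1}},\qquad z_k(a,b)=\pi_k(a)\big(\Delta_k(b)-\Delta_k(a)\big),\qquad R_k=R_{k-1}+z_k,$$
where $\hat g_0=0$.

The effect of the DM's own randomization is measured by
$$M_n=\max_{i,j}\Big|\frac1n\sum_{t\le n}\big(\mathbb I_{i_t=i}-p_t(i)\big)\mathbb I_{j_t=j}\Big|.$$
By Azuma's inequality, for every $\tau$ and $x>0$,
$$\Pr(M_n>x)\le2|I||J|e^{-nx^2/2}.\tag{4}$$

**Proposition 1.** *There is a constant $C$, depending only on $|I|$ and $|J|$, with the following property. Let $\eta\in(0,1]$ and $N\ge1$. On every play of $\sigma^*$ such that $\|\hat g_n-\bar g_n\|\le r_n\le\eta^2$ for all $n\ge N$,*
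$$IR_n\le C\Big(\sqrt\eta+\sqrt{N/n}+N^2/n+M_n\Big)\qquad\text{for all }n.$$

**Proof.** By (3), $\langle R_{k-1}^+,z_k\rangle=0$. Hence
$$|R_k^+|_2^2\le|R_{k-1}^++z_k|_2^2=|R^+_{k-1}|_2^2+|z_k|_2^2 .$$
Since $|z_k|_2^2\le4|I|\,\|\Delta_k\|^2$, we get
$$R_k(a,b)\le2\sqrt{|I|}\Big(\sum_{l\le k}\|\Delta_l\|^2\Big)^{1/2}.\tag{5}$$

Fix $n$, and suppose that $k$ blocks have ended by time $n$. Let $\alpha_l=n_l-n_{l-1}$ and $e_l=n_l\|\hat g_{n_l}-\bar g_{n_l}\|$, with $e_0=0$. If $n_l<N$, then $e_l\le2N$. If $n_l\ge N$, then $e_l\le n_lr_{n_l}\le\alpha_l\sqrt{r_{n_l}}\le\eta\alpha_l$. Therefore
$$e:=\sum_{l\le k}e_l\le2N^2+\eta n.$$

Next, suppose that block $l$ contains a stage $t$ with $N<t\le n$. Either $t$ is its first stage, or the block did not end at $t-1$. In both cases $t-n_{l-1}\le1+\eta n$. So every block, finished or not, has at most $N+\eta n$ stages up to time $n$. In particular, $\sum_{l\le k}\alpha_l^2\le n(N+\eta n)$.

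Let $D_l$ be the sum of $g(j_t)$ over block $l$. Then $\|D_l\|\le\alpha_l$ and $\|\Delta_l-D_l\|\le e_l+e_{l-1}$. By (5), for $a,b\in A$,
$$\sum_{l\le k}\pi_l(a)\big(D_l(b)-D_l(a)\big)\le R_k(a,b)+4e\le2\sqrt{|I|}\Big(\sqrt{n(N+\eta n)}+2e\Big)+4e.$$
Write $\pi_{(t)}$ for the distribution $\pi_l$ in force at stage $t$. The unfinished block adds at most $N+\eta n$. So, for a constant $C'$ depending only on $|I|$,
$$\sum_{t\le n}\pi_{(t)}(a)\big(U(b,j_t)-U(a,j_t)\big)\le C'\big(\sqrt\eta\,n+\sqrt{nN}+N^2\big).\tag{6}$$

Inequality (6) extends to all $b\in I$, because $b\mapsto\sum_t\pi_{(t)}(a)U(b,j_t)$ attains its maximum in $A$. It extends to all $a\in I$, because its left side vanishes for $a\notin A$. Replacing $\pi_{(t)}(a)$ by $p_t(a)$ changes the left side by at most $\sum_{t\le n}r_{t-1}\le N+\eta n$. Replacing $p_t(a)$ by $\mathbb I_{i_t=a}$ changes it by at most $|J|nM_n$. ■

## 4 Regret-free strategies with delay and noise

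### 4.1 Estimates that are occasionally wrong

Definition 3 asks for estimates that are eventually always right. Since $\bar g_n$ moves slowly, the DM can obtain such estimates by averaging ones that fail infinitely often.

**Lemma 1.** *Let $\tilde g_n\in[-1,1]^A$ be observable. Let $\varepsilon_n,\beta_n\ge0$ and $\gamma_n\in[0,1]$ be deterministic, with $\varepsilon_n\to0$, $\gamma_n\to0$ and $\sum_n\beta_n/n<\infty$. Suppose that*
$$\Pr\big(\|\tilde g_n-\bar g_n\|>\varepsilon_n\big)\le\beta_n$$
*for all $n$, all $\tau$, and all $\sigma$ that satisfy $p_t(i)\ge\gamma_t/|I|$ for every $t$ and $i$. Then the structure is weakly informative.*

The proof is in the Appendix.

### 4.2 From Hellinger distances to estimates

The next lemma, also proved in the Appendix, concerns a single stage. It provides an estimator whose bias and second moment are controlled together.

**Lemma 2.** *Let $\Omega$ be finite, let $(P_\omega)_{\omega\in\Omega}$ be distributions on a finite set $Z$, and let $v:\Omega\to\mathbb R$ and $L>0$. Write $P_\mu=\sum_\omega\mu(\omega)P_\omega$ and*
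$$b=\max_{\mu,\nu\in\Delta(\Omega)}\big[v(\mu)-v(\nu)-L\,H^2(P_\mu,P_\nu)\big].$$
*Then there are $c\in\mathbb R$ and $f:Z\to\mathbb R$ such that*
$$\big|c+\mathbf E_{P_\omega}f-v(\omega)\big|+\frac1{2L}\mathbf E_{P_\omega}f^2\le\frac b2\qquad\text{for every }\omega\in\Omega.$$

**Proposition 2.** *Consider a separable structure. For every $n$, $\varepsilon\in(0,\varepsilon^*]$ and $\gamma\in(0,1]$ there is an observable $\tilde g_n\in[-1,1]^A$ such that*
$$\Pr\big(\|\tilde g_n-\bar g_n\|>\varepsilon\big)\le2|I|\exp\big(-\gamma\varepsilon V_n(\varepsilon)/8\big)$$
*for every $\tau$ and every $\sigma$ that satisfies $p_t(i)\ge\gamma/|I|$ for all $t\le n$ and $i$.*

**Proof.** Write $V=V_n(\varepsilon)$. If $V=0$ there is nothing to prove. Otherwise put
$$L=\frac{2n}{V},\qquad\theta=\frac\gamma{2L}=\frac{\gamma V}{4n}.$$
Let $v$ be one coordinate of $g$. For $t\le n$, let $P_{t,\omega}$ be the law of $(i,x)$ when $i$ is uniform on $I$ and $x$ is drawn from $K_{t,n}(\cdot\mid i,\omega)$. Then $H^2(P_{t,\mu},P_{t,\nu})=H_{t,n}(\mu,\nu)$. Apply Lemma 2 at each stage to obtain $b_t$, $c_t$ and $f_t$.

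We claim that
$$\sum_{t\le n}b_t\le\varepsilon n.\tag{7}$$
Let $(\mu_t,\nu_t)$ attain $b_t$. If $\sum_t(v(\mu_t)-v(\nu_t))<\varepsilon n$, then (7) is immediate. Otherwise these pairs are feasible in the definition of $V$, and $\sum_tb_t\le2n-LV=0$.

Let $\chi(x)=\max\{-1,\min\{x,1\}\}$. This function is odd and satisfies $e^{\chi(x)}\le1+x+x^2$ for all real $x$. Define
$$Y_t=\frac{f_t(i_t,X_t^n)}{|I|\,p_t(i_t)},\qquad S=\sum_{t\le n}\Big(c_t+\frac{\chi(\theta Y_t)}{\theta}\Big).$$
The sum $S$ is a function of the record at time $n$.

Let $\mathcal F_t$ be generated by the actions, the moves and the *entire* streams of the first $t$ stages. Then $Y_t$ is $\mathcal F_t$-measurable, although the DM may learn its value only later. Given $\mathcal F_{t-1}$ and $\omega_t=\omega$, the action $i_t$ has law $p_t$, and the stream is drawn from $K_t(\cdot\mid i_t,\omega)$. Under this conditioning, $Y_t$ has mean $\mathbf E_{P_{t,\omega}}f_t$ and second moment at most $\gamma^{-1}\mathbf E_{P_{t,\omega}}f_t^2$. Consequently, for either sign,
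$$\begin{aligned}\mathbf E\big[e^{\pm\chi(\theta Y_t)}\mid\mathcal F_{t-1},\omega_t=\omega\big]&\le1+\theta\Big(\pm\mathbf E_{P_{t,\omega}}f_t+\frac1{2L}\mathbf E_{P_{t,\omega}}f_t^2\Big)\\&\le\exp\Big(\pm\theta\big(v(\omega)-c_t\big)+\frac{\theta b_t}2\Big).\end{aligned}$$
Iterating over $t$ and using (7),
$$\mathbf E\exp\Big(\pm\theta\Big(S-\sum_{t\le n}v(j_t)\Big)\Big)\le e^{\theta\varepsilon n/2}.$$
By Markov's inequality,
$$\Pr\Big(\Big|S-\sum_{t\le n}v(j_t)\Big|>\varepsilon n\Big)\le2e^{-\theta\varepsilon n/2}=2e^{-\gamma\varepsilon V/8}.$$
Use $\chi(S/n)$ as the corresponding coordinate of $\tilde g_n$, and take a union bound over the coordinates. ■

### 4.3 A divergent series forces regret

We now prove the converse. Nature hides a small bias in favor of one of two tied actions, and draws the direction of the bias afresh at each time scale.

**Proposition 3.** *Consider a separable structure in which $\sum_ne^{-V_n(\varepsilon)}/n=\infty$ for some $\varepsilon>0$. There are $c>0$ and a strategy of nature, ignoring actions and messages, against which every $\sigma$ has $\limsup_n ER_n\ge c$ almost surely.*

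**Proof.** *Step 1: two tied actions.* Call $a,b\in A$ *adjacent* if both are best replies to a common $q\in\Delta(J)$ of full support. By minimality, each $a\in A$ is strictly better than the rest of $A$ at some $q$, and hence at some $q$ of full support. The distributions of full support form a connected set. This set is covered by the best-reply regions of the members of $A$, which are finitely many, non-empty and relatively closed. So the adjacency graph is connected. It follows that each coordinate of $g$ is a sum of fewer than $|I|$ functions $U(a,\cdot)-U(b,\cdot)$ with $a,b$ adjacent.

For each $n$, let $(\mu_t^n,\nu_t^n)_{t\le n}$ attain $V_n(\varepsilon)$, and put $\varepsilon'=\varepsilon/|I|$. There is an ordered adjacent pair $(a,b)$ such that $v=U(a,\cdot)-U(b,\cdot)$ satisfies
$$\sum_{t\le n}\big(v(\mu^n_t)-v(\nu^n_t)\big)\ge\varepsilon'n.\tag{8}$$
There are finitely many pairs. We may therefore fix one for which (8) holds on a set $\mathcal N$ with $\sum_{n\in\mathcal N}e^{-V_n(\varepsilon)}/n=\infty$. Let $q$ have full support and have $a$ and $b$ as best replies. Put
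$$\kappa=\min\Big\{\frac1{4|I|},\ \min_jq(j)\Big\},\qquad c=\frac{\kappa\varepsilon'}{16},\qquad\Gamma=\lceil1/c\rceil .$$

*Step 2: nature's strategy.* In each interval $[\Gamma^l,\Gamma^{l+1})$ that meets $\mathcal N$, select an $n\in\mathcal N$ that maximizes $e^{-V_n(\varepsilon)}$. The sum of $1/n$ over such an interval is at most $1+\log\Gamma$, so the selected values have an infinite sum. Keeping only the even or only the odd $l$, we obtain $n_1<n_2<\cdots$ in $\mathcal N$ such that
$$n_k\ge\Gamma n_{k-1}\qquad\text{and}\qquad\sum_ke^{-V_{n_k}(\varepsilon)}=\infty,\tag{9}$$
where $n_0=0$.

*Phase $k$* consists of the stages $n_{k-1}<t\le n_k$. For such $t$ write $\mu_t=\mu_t^{n_k}$ and $\nu_t=\nu_t^{n_k}$. Since $\kappa\le\min_jq(j)$, there is $\rho_t\in\Delta(\Omega_t)$ such that $\kappa(\mu_t+\nu_t)/2+(1-\kappa)\rho_t$ induces $q$ on the states. Define
$$q_t^+=\kappa\mu_t+(1-\kappa)\rho_t,\qquad q_t^-=\kappa\nu_t+(1-\kappa)\rho_t.$$
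Nature draws independent fair signs $\xi_1,\xi_2,\dots$. Given the signs, it draws its moves independently, using $q_t^{\xi_k}$ in phase $k$.

*Step 3: no sequence of actions suits both signs.* Summing over phase $k$, let
$$G_k^+=\sum_t\big(U(a,q_t^+)-U(i_t,q_t^+)\big),\qquad G_k^-=\sum_t\big(U(b,q_t^-)-U(i_t,q_t^-)\big).$$
Stage $t$ contributes to $G_k^++G_k^-$ the amount
$$U(a,q)+U(b,q)-2U(i_t,q)+\frac\kappa2\big(v(\mu_t)-v(\nu_t)\big)\ \ge\ \frac\kappa2\big(v(\mu_t)-v(\nu_t)\big).$$
By (8) and (9), whatever the actions are,
$$G_k^++G_k^-\ge\frac\kappa2(\varepsilon'n_k-2n_{k-1})\ge4cn_k.\tag{10}$$

*Step 4: the signs are confused infinitely often.* Fix $\sigma$. Let $\mathcal G_k$ be generated by the signs, actions, moves and entire streams of the first $k$ phases. Let $Q^\pm$ be the law of $(i_t,X_t^{n_k})_{n_{k-1}<t\le n_k}$ given $\mathcal G_{k-1}$ and $\xi_k=\pm$. Then
$$Q^\pm\big((i_t,x_t)_t\big)=\prod_tp_t(i_t)\,K_{t,n_k}(x_t\mid i_t,q_t^\pm),$$
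where $p_t$ is the same function of the preceding coordinates for both signs. By the definition of $H_{t,n_k}$ and its convexity, every action $i$ satisfies
$$\sum_x\sqrt{K_{t,n_k}(x\mid i,q_t^+)K_{t,n_k}(x\mid i,q_t^-)}\ \ge\ 1-\kappa|I|H_{t,n_k}(\mu_t,\nu_t)\ \ge\ e^{-H_{t,n_k}(\mu_t,\nu_t)/2}.$$
The last inequality uses $\kappa|I|\le1/4$. Summing out the coordinates from the last to the first gives $\sum\sqrt{Q^+Q^-}\ge e^{-V_{n_k}(\varepsilon)/2}$. By the Cauchy–Schwarz inequality,
$$\sum\min\{Q^+,Q^-\}\ge\tfrac12\Big(\sum\sqrt{Q^+Q^-}\Big)^2\ge\tfrac12e^{-V_{n_k}(\varepsilon)}.$$

Let $E_k=\{G_k^{\xi_k}\ge2cn_k\}\in\mathcal G_k$. By (10), every outcome satisfies $G_k^+\ge2cn_k$ or $G_k^-\ge2cn_k$. Hence
$$\Pr(E_k\mid\mathcal G_{k-1})=\tfrac12Q^+(G_k^+\ge2cn_k)+\tfrac12Q^-(G_k^-\ge2cn_k)\ge\tfrac14e^{-V_{n_k}(\varepsilon)}.$$
By (9) and Lévy's lemma, almost surely infinitely many $E_k$ occur.

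*Step 5: realized regret.* Let $a'\in\{a,b\}$ and let $t$ be in phase $k$. Given all the signs, the past and $i_t$, the variable $U(a',j_t)-U(i_t,j_t)$ has mean $U(a',q_t^{\xi_k})-U(i_t,q_t^{\xi_k})$. By the strong law for bounded martingale differences, the deviations from these means add up to $o(n)$ by time $n$, almost surely.

Thus, on $E_k$, the regret accumulated in phase $k$ against $a$ or against $b$ is at least $2cn_k-o(n_k)$. The earlier stages contribute at least $-n_{k-1}\ge-cn_k$. Therefore $\limsup_nER_n\ge c$. ■

### 4.4 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** (i) Use $\sigma^*$ with the estimates and margins of Definition 3. It satisfies $p_{n+1}(i)\ge r_n/|I|$. Hence, almost surely, for every $\eta\in(0,1]$ the hypothesis of Proposition 1 holds for some $N$. By (4), $M_n\to0$ almost surely. So $\limsup_nIR_n\le C\sqrt\eta$ for every such $\eta$.

(ii) Part (i) gives (c)⇒(b), and (b)⇒(a) is clear. Proposition 3 gives (a)⇒(d) and the last assertion of the theorem. It remains to prove (d)⇒(c).

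For $k\ge1$, let $\tilde g_n^k$ be the estimate of Proposition 2 with $\varepsilon=\varepsilon^*/k$ and $\gamma=1/k$. The bound on its error probability is
$$\beta_n^k=2|I|\exp\Big(-\frac{\varepsilon^*}{8k^2}V_n(\varepsilon^*/k)\Big).$$
By (1) and (d), $\sum_n\beta_n^k/n<\infty$ for each $k$. Choose $1=N_1<N_2<\cdots$ such that $\sum_{n\ge N_k}\beta_n^k/n\le2^{-k}$ for $k\ge2$. For $N_k\le n<N_{k+1}$ put
$$\tilde g_n=\tilde g_n^k,\qquad\varepsilon_n=\varepsilon^*/k,\qquad\gamma_n=1/k,\qquad\beta_n=\beta_n^k .$$
Then $\sum_n\beta_n/n<\infty$. The sequence $\gamma_n$ is non-increasing. So a strategy with $p_t(i)\ge\gamma_t/|I|$ for all $t$ also has $p_t(i)\ge\gamma_n/|I|$ for all $t\le n$, as Proposition 2 requires. Lemma 1 now gives (c). ■

**Proof of Theorem 2.** The second assertion is Example 1. For the first, let $m(n)=\max\{m:T_m\le n\}$, so that $m(n)/n\to1$. Let $n\tilde g_n$ be the sum of $g$ over the list produced at time $T_{m(n)}$. For large $n$, the error of $\tilde g_n$ exceeds $1-m(n)/n$ with probability at most $\delta_{m(n)}\le\delta_{\lceil n/2\rceil}$. Since $\sum_n\delta_{\lceil n/2\rceil}/n<\infty$, Lemma 1 applies with $\gamma_n=0$. Theorem 1(i) completes the proof. ■

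## 5 History-dependent information

### 5.1 No series test covers all delay functions

Condition (d) is built from finite-horizon quantities by countably many operations, since it is enough to check rational $\varepsilon$. Any such condition on measurable quantities defines a Borel set of information structures. We show that no condition of this kind can characterize no-regret in the full model of [15].

Consider matching pennies in which $j_n$ is reported, with its date, at time $\phi(h_n)\ge n$, where $h_n$ is the history of the first $n$ stages. Give the set of delay functions $\phi$ the product topology.

**Proposition 4.** *The set of delay functions that admit a regret-free strategy is not Borel.*

**Proof.** A *tree* is a set of finite sequences of non-negative integers that is closed under taking prefixes. We use the classical fact that, in the product topology, the set of trees with an infinite branch is not Borel [14, Section 27.A].

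Fix a tree $T$ and use the sets $B_k$ of Example 1. Given a play, let $k_1<k_2<\cdots$ be the indices $k\ge0$ with $j_{8^k}=1$. Call $B_{k_m}$ *dark* if
$$(k_1,\ k_2-k_1-1,\ \dots,\ k_m-k_{m-1}-1)\in T .$$
No other $B_k$ is dark. Let $\phi_T(h_n)=8^{k+1}$ if $n$ lies in a dark $B_k$, and $\phi_T(h_n)=n$ otherwise. Each value $\phi_T(h_n)$ depends on $T$ only through the membership of at most one sequence. So $T\mapsto\phi_T$ is continuous.

If $T$ has no infinite branch, every play has finitely many dark sets. The DM then knows all past states from some stage on. As in Remark 1 the structure is weakly informative, and a regret-free strategy exists.

If $T$ has an infinite branch, nature can fix the states $j_{8^k}$ so that infinitely many $B_k$ are dark. On the rest of each $B_k$ it plays the outcome of a new fair coin. The DM loses each dark $B_k$ with conditional probability at least $1/2$. By (2) and Lévy's lemma, no strategy is regret-free.

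The preimage of the set in question under $T\mapsto\phi_T$ is therefore the set of trees with no infinite branch, which is not Borel. ■

### 5.2 Uniform no-regret

A characterization for history-dependent signals becomes possible if convergence is required to be uniform over nature's strategies, as in Blackwell's definition of approachability.

Suppose that the law of the messages does not depend on the actions, so that the structure can be combined with any decision problem on $J$. Let $\mathcal T$ be the set of nature's strategies that ignore actions. Let $\bar q_n$ be the empirical distribution of $j_1,\dots,j_n$.

**Theorem 3.** *For any action-independent structure, the following are equivalent:*

(a) *in every decision problem on $J$, the DM has a strategy with $\lim_{N\to\infty}\sup_\tau\mathbf E\sup_{n\ge N}IR_n=0$;*

(b) *there are functions $\hat q_n(s_1,\dots,s_n)\in\Delta(J)$ with $\lim_{N\to\infty}\sup_{\tau\in\mathcal T}\mathbf E\sup_{n\ge N}|\hat q_n-\bar q_n|_2=0$.*

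**Proof.** (b)⇒(a). Under any $(\sigma,\tau)$, the process of moves and messages has the same law as under some $\tau'\in\mathcal T$. Indeed, let $\tau'$ play the conditional law of the next move given the past moves and messages. So the convergence in (b) is uniform over all $(\sigma,\tau)$.

Put $\hat g_n=g(\hat q_n)$. Choose $N_1<N_2<\cdots$ such that $\mathbf E\sup_{n\ge N_k}\|\hat g_n-\bar g_n\|\le4^{-k}$ under all $(\sigma,\tau)$. Let $r_n=2^{-k}$ for $N_k\le n<N_{k+1}$ and $r_n=1$ for $n<N_1$, and play $\sigma^*$. By Markov's inequality, the hypothesis of Proposition 1 holds with $N=N_k$ and $\eta^2=2^{-k}$, except with probability at most $2^{1-k}$. Using (4) and $0\le IR_n\le1$,
$$\limsup_{N\to\infty}\ \sup_\tau\mathbf E\sup_{n\ge N}IR_n\le C2^{-k/4}+2^{1-k}\qquad\text{for every }k.$$

(a)⇒(b). Fix $\eta>0$. Let $I$ be a finite $\eta$-net of $\Delta(J)$ in the Euclidean norm. Let $U(i,j)=1-\frac12|i-\mathbf 1_j|_2^2$, where $\mathbf 1_j$ is the point mass at $j$. Take the strategy given by (a).

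Let $w_a$ be the frequency of action $a$ up to time $n$, and let $y_a$ be the empirical distribution of states over those stages. Comparing $a$ with the point of the net closest to $y_a$ gives $w_a(|a-y_a|_2^2-\eta^2)\le2IR_n$. By convexity, the average action $\bar\imath_n=\frac1n\sum_{t\le n}i_t$ satisfies
$$|\bar\imath_n-\bar q_n|_2^2\le\eta^2+2|I|\,IR_n .$$

Under $\tau\in\mathcal T$, the conditional expectation of $\bar\imath_n$ given all moves and messages is a function $\hat q_n^{\,\eta}$ of $s_1,\dots,s_{n-1}$ that does not depend on $\tau$. By Jensen's inequality and (a), there is $N(\eta)$ such that
$$\mathbf E\sup_{n\ge N(\eta)}|\hat q_n^{\,\eta}-\bar q_n|_2\le2\eta\qquad\text{for all }\tau\in\mathcal T.$$
Choose increasing $N_k\ge N(2^{-k})$, and use the estimate with $\eta=2^{-k}$ for $N_k\le n<N_{k+1}$. The expected supremum of the error over $n\ge N_k$ is then at most $\sum_{l\ge k}2^{1-l}$, which tends to zero. ■

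## 6 Application: Long random delays and fading signals

The test is particularly simple when the information about stage $t$ that is available at time $n$ is captured by one number. In this section $\Omega_t=J$.

**Corollary 1.** *Consider a separable structure. Suppose that there are $c_1>0$ and numbers $\lambda_{t,n}\ge0$ such that*
$$c_1\lambda_{t,n}\|g(\mu)-g(\nu)\|^2\le H_{t,n}(\mu,\nu)\le\lambda_{t,n}\qquad\text{for all }t\le n\text{ and all }\mu,\nu.\tag{11}$$
*Let $W_n(\varepsilon)$ be the sum of the $\lceil\varepsilon n\rceil$ smallest of $\lambda_{1,n},\dots,\lambda_{n,n}$. Then a regret-free strategy exists if and only if*
$$\sum_n\frac1ne^{-\varepsilon W_n(\varepsilon)}<\infty\qquad\text{for every }\varepsilon\in(0,1).$$

**Proof.** Any sequence that is feasible for $V_n(\varepsilon)$ has at least $\varepsilon n/4$ stages with $\|g(\mu_t)-g(\nu_t)\|\ge\varepsilon/2$. So $V_n(\varepsilon)\ge(c_1\varepsilon^2/4)W_n(\varepsilon/4)$ for $\varepsilon\le\varepsilon^*$, and the stated condition implies (d).

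Conversely, take two states whose values of $g$ are $\varepsilon^*$ apart. Use them as $\mu_t$ and $\nu_t$ at the $\lceil\varepsilon n\rceil$ stages with the smallest $\lambda_{t,n}$, and let $\mu_t=\nu_t$ elsewhere. This gives $V_n(\varepsilon\varepsilon^*)\le W_n(\varepsilon)$. By (1), $V_n(\varepsilon^2\varepsilon^*)\le\varepsilon W_n(\varepsilon)$, so (d) implies the stated condition. ■

Only small $\varepsilon$ matter in the corollary. We shall also use the following fact: the series $\sum_n\frac1n\exp(-c(\log\log n)^x)$ converges for every $c>0$ if and only if $x>1$.

**Example 2.** (Random delays.) The DM is told his payoff $U(i_t,j_t)$ and its date after a random delay. The delays are independent of one another and of the play. Let $\lambda_{t,n}$ be the probability that the report on stage $t$ has arrived by time $n$.

Here $H_{t,n}$ is $\lambda_{t,n}$ times the average, over actions, of the squared Hellinger distance between the payoff distributions. Since $H^2$ is at least half the squared total variation distance, (11) holds with $c_1=1/(8|I|)$. The same is true if the state itself is reported.

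Suppose that, for large $t$, the delay is uniform on $\{0,\dots,d_t-1\}$, where
$$d_t=\big\lceil t^2/(\log\log t)^x\big\rceil,\qquad x\ge0.$$
Then $\lambda_{t,n}=\min\{1,(n-t+1)/d_t\}$ for these $t$. For $\varepsilon\le1/2$ and large $n$,
$$\frac{(\varepsilon n)^2}{2d_n}\le W_n(\varepsilon)\le\frac{(\varepsilon n+1)^2}{d_{\lfloor n/2\rfloor}}.$$
Hence *a regret-free strategy exists if and only if $x>1$*. A deterministic linear delay rules out no-regret [15, Example 1], whereas a random delay may be almost quadratic.

**Example 3.** (Fading signals.) This is the noisy-bit model of [15, Section 4.2], with bits that weaken over time. Let $J=\{-1,1\}$. At each time $n$ and for each $t\le n$, the DM receives a conditionally independent sign $X_{t,n}$ that equals $j_t$ with probability $(1+\theta_n)/2$. For large $n$, let
$$\theta_n=(\log\log n)^x/n,\qquad x\ge0 .$$

Put $\lambda=\lambda_{t,n}=\sum_{m=t}^n\theta_m^2$, which is uniformly bounded. By convexity,
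$$H_{t,n}(\mu,\nu)\le1-\prod_{m=t}^n\sqrt{1-\theta_m^2}\le\lambda .$$
Given $j_t$, the statistic $S=\sum_{m=t}^n\theta_mX_{t,m}$ has mean $j_t\lambda$ and second moment at most $\lambda+\lambda^2$. By the Cauchy–Schwarz inequality,
$$4\lambda^2\big(\mu(1)-\nu(1)\big)^2=(\mathbf E_\mu S-\mathbf E_\nu S)^2\le8(\lambda+\lambda^2)\,H_{t,n}(\mu,\nu).$$
So (11) holds.

For $\varepsilon\le1/2$, $W_n(\varepsilon)$ is of order $\varepsilon^2n^2\theta_n^2=\varepsilon^2(\log\log n)^{2x}$. Hence *a regret-free strategy exists if and only if $x>1/2$*.

In this example $\sum_{m\ge t}\theta_m^2\to0$. If nature tosses independent fair coins, then even the entire infinite record lets the DM guess $j_t$ correctly with probability only $1/2+o(1)$. Nevertheless, for $x>1/2$ he can avoid internal regret against every strategy of nature.

## References

[1] Bar-On, Y. and Y. Mansour (2024), *Non-stochastic Bandits with Evolving Observations*, arXiv:2405.16843.

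[2] Bartók, G., D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári (2014), *Partial Monitoring: Classification, Regret Bounds, and Algorithms*, Mathematics of Operations Research, 39, 967–997.

[3] Blackwell, D. (1956), *An Analog of the Minimax Theorem for Vector Payoffs*, Pacific Journal of Mathematics, 6, 1–8.

[4] Catoni, O. (2012), *Challenging the Empirical Mean and Empirical Variance: A Deviation Study*, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 48, 1148–1185.

[5] Cesa-Bianchi, N., G. Lugosi, and G. Stoltz (2005), *Minimizing Regret with Label Efficient Prediction*, IEEE Transactions on Information Theory, 51, 2152–2162.

[6] Cesa-Bianchi, N., G. Lugosi, and G. Stoltz (2006), *Regret Minimization under Partial Monitoring*, Mathematics of Operations Research, 31, 562–580.

[7] Donoho, D.L. and R.C. Liu (1991), *Geometrizing Rates of Convergence, II*, Annals of Statistics, 19, 633–667.

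[8] Foster, D. and R. Vohra (1999), *Regret in the On-Line Decision Problem*, Games and Economic Behavior, 29, 7–35.

[9] Gatmiry, K. and J. Schneider (2024), *Adversarial Online Learning with Temporal Feedback Graphs*, arXiv:2407.00571.

[10] Hannan, J. (1957), *Approximation to Bayes Risk in Repeated Play*, Contributions to the Theory of Games, 3, 97–139.

[11] Hart, S. and A. Mas-Colell (2000), *A Simple Adaptive Procedure Leading to Correlated Equilibrium*, Econometrica, 68, 1127–1150.

[12] Joulani, P., A. György, and C. Szepesvári (2013), *Online Learning under Delayed Feedback*, ICML; arXiv:1306.0686.

[13] Juditsky, A. and A. Nemirovski (2009), *Nonparametric Estimation by Convex Programming*, Annals of Statistics, 37, 2278–2300.

[14] Kechris, A.S. (1995), *Classical Descriptive Set Theory*, Springer.

[15] Lagziel, D. and E. Lehrer (2012), *No Regret with Delayed Information*, manuscript, December 4.

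[16] Lagziel, D. and E. Lehrer (2015), *Approachability with Delayed Information*, Journal of Economic Theory, 157, 425–444.

[17] Piccolboni, A. and C. Schindelhauer (2001), *Discrete Prediction Games with Arbitrary Feedback and Loss*, COLT.

[18] Polyanskiy, Y. and Y. Wu (2019), *Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens*, arXiv:1902.05616.

[19] Quanrud, K. and D. Khashabi (2015), *Online Learning with Adversarial Delays*, Advances in Neural Information Processing Systems, 28.

[20] Resler, A. and Y. Mansour (2019), *Adversarial Online Learning with Noise*, ICML; arXiv:1810.09346.

[21] Ryabchenko, A., I. Attias, and D.M. Roy (2026), *A Reduction from Delayed to Immediate Feedback for Online Convex Optimization with Improved Guarantees*, arXiv:2602.02634.

[22] Weinberger, M.J. and E. Ordentlich (2002), *On Delayed Prediction of Individual Sequences*, IEEE Transactions on Information Theory, 48, 1959–1976.

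[23] Wu, C., A. Grama, and W. Szpankowski (2023), *Robust Online Classification: From Estimation to Denoising*, arXiv:2309.01698.

[24] Zimmert, J. and Y. Seldin (2020), *An Optimal Algorithm for Adversarial Bandits with Arbitrary Delays*, AISTATS; arXiv:1910.06054.

## 7 Appendix

**Proof of Lemma 1.** Since $\sum_n\beta_n/n<\infty$, there is a non-decreasing sequence $w_n\ge1$ with $w_n\to\infty$ and $\sum_nw_n\beta_n/n<\infty$. Define the deterministic sequences
$$u_n=\Big(\sup_{t>n/2}\varepsilon_t+\frac2{w_{\lceil n/2\rceil}}\Big)^{1/2},\qquad\ell_n=\lceil nu_n\rceil,\qquad r_n=\min\big\{1,\max\{3u_n,\gamma_{n+1}\}\big\},$$
and let $r_0=1$. Then $r_n\to0$, and $\ell_n\le n/2$ for all large $n$. For those $n$, let $\hat g_n$ be the average of $\tilde g_t$ over $n-\ell_n<t\le n$. For the remaining $n$, let $\hat g_n=0$.

Fix $\tau$ and a strategy $\sigma$ with $p_{n+1}(i)\ge r_n/|I|$ for all $n$ and $i$. Then $p_t(i)\ge\gamma_t/|I|$, so the hypothesis applies. Let $Z_t$ be the indicator of $\|\tilde g_t-\bar g_t\|>\varepsilon_t$. The series $\sum_tw_tZ_t/t$ has finite expectation, so it converges almost surely. Hence, almost surely, for all large $n$,
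$$\sum_{n/2<t\le n}Z_t\le\frac n{w_{\lceil n/2\rceil}}\sum_{t>n/2}\frac{w_tZ_t}t\le\frac n{w_{\lceil n/2\rceil}}.$$
Every error is at most $2$, and so $\sum_{n/2<t\le n}\|\tilde g_t-\bar g_t\|\le nu_n^2$. Moreover, $\|\bar g_t-\bar g_n\|\le2(n-t)/n$ for $t\le n$. Therefore, for all large $n$,
$$\|\hat g_n-\bar g_n\|\le\frac{nu_n^2}{\ell_n}+\frac{2(\ell_n-1)}n\le3u_n\le r_n .\qquad■$$

**Proof of Lemma 2.** Discard the points of $Z$ that have probability zero under every $P_\omega$. Let $F(c,f)$ be the maximum over $\omega$ of the left side of the desired inequality. The function $F$ is continuous and coercive, so it attains its minimum. We show that this minimum is at most $b/2$.

We can write
$$F(c,f)=\max_{\mu',\nu'}\sum_\omega\Big[\big(\mu'(\omega)-\nu'(\omega)\big)\big(v(\omega)-c-\mathbf E_{P_\omega}f\big)+\frac{\mu'(\omega)+\nu'(\omega)}{2L}\,\mathbf E_{P_\omega}f^2\Big],$$
where $\mu',\nu'$ range over non-negative measures on $\Omega$ whose masses add up to $1$. The sum is linear in $(\mu',\nu')$, which ranges over a compact convex set, and it is convex and continuous in $(c,f)$. By the minimax theorem we may minimize over $(c,f)$ first.

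The infimum over $c$ is $-\infty$ unless $\mu'=\mu/2$ and $\nu'=\nu/2$ for some $\mu,\nu\in\Delta(\Omega)$. In that case the sum equals
$$\frac{v(\mu)-v(\nu)}2+\sum_z\Big[-\frac{P_\mu(z)-P_\nu(z)}2f(z)+\frac{P_\mu(z)+P_\nu(z)}{4L}f(z)^2\Big].$$
With the convention $0/0=0$, its minimum over $f$ is
$$\frac{v(\mu)-v(\nu)}2-\frac L4\sum_z\frac{(P_\mu(z)-P_\nu(z))^2}{P_\mu(z)+P_\nu(z)}.$$
For $x,y\ge0$ we have $(x-y)^2/(x+y)\ge(\sqrt x-\sqrt y)^2$. So the last sum is at least $2H^2(P_\mu,P_\nu)$, and the whole expression is at most
$$\tfrac12\big[v(\mu)-v(\nu)-L\,H^2(P_\mu,P_\nu)\big]\le\frac b2.\qquad■$$
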